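# A PROBABILISTIC GREEDY HEURISTIC FOR ONLINE SATISFIABILITY NEAR THE LOCAL LEMMA BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variables of a formula arrive one at a time, and each must be fixed on arrival. Every clause has at least $k$ literals, every variable occurs in at most $D$ clauses, and the pattern of occurrences is fixed beforehand but hidden. Random search can leave a fraction $2^{-k}$ of the clauses unsatisfied on average, and no deterministic heuristic guarantees less, even for $D=2$. A probabilistic greedy heuristic is described that, for fixed $\delta>0$, large $k$ and $D\le 2^{(1-\delta)k}$, leaves each clause unsatisfied with probability $2^{-\Omega(k^{3/2}/\sqrt{\log k})}$, whatever the size of the formula. Formulas with $2^{O(k)}$ clauses are satisfied completely, with high probability, for $D$ up to $2^{k-O(k^{3/4}\log^{1/4}k)}$. The leading term of this exponent is best possible even offline. Both results follow from an online form of the Lovász local lemma, for events that depend on few variables and whose conditional probabilities are revealed as the variables arrive. The bounds concern information and not running time: the heuristic evaluates independence polynomials exactly.

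**Key words.** satisfiability, probabilistic heuristics, average performance, online algorithms, Lovász local lemma

**AMS(MOS) subject classifications.** 68W27, 68W20, 05D40

## 1. Introduction

We study how much of a formula can be satisfied by a heuristic that fixes each variable knowing only the clauses in which it and the earlier variables occur. The main result is that such a heuristic can nearly match the Lovász local lemma. The bounds hold for each instance, and hence on average for every distribution of instances.

Kohli and Krishnamurti [12] analyzed a heuristic of this kind. It selects a literal with probability proportional to the number of unsatisfied clauses containing it, and its expected value is at least $2/3$ of the optimum. Later heuristics that also use clause lengths attain $3/4$ (Poloczek, Schnitger, Williamson, and van Zuylen [16]), which cannot be improved online (Lalani [14]). Kohli and Krishnamurti ended by asking whether better average bounds for greedy selection hold when all clauses are long. If each clause has at least $k$ literals, a weighted greedy rule of Johnson [11] leaves at most a fraction $2^{-k}$ unsatisfied. It therefore satisfies every such formula with fewer than $2^k$ clauses.

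Offline, the number of clauses is irrelevant if no variable occurs too often. By the local lemma of Erdős and Lovász [4], a formula is satisfiable if each variable occurs in at most $D=2^k/(ek)$ clauses. This is the right order of magnitude (Gebauer, Szabó, and Tardos [7]). The usual algorithms for the lemma, however, revise earlier choices (Moser and Tardos [15], Haeupler et al. [8]) or inspect parts of the formula that have not yet been assigned (Achlioptas, Gouleakis, and Iliopoulos [1], Harvey, Srivastava, and Vondrák [9]). Aslam and Dhagat [3] showed, for hypergraph coloring, that deterministic online algorithms fail on instances covered by the lemma.

Randomization is known to help when $D$ is small. The case in which each literal occurs once is the online correlated selection problem of Fahrbach et al. [5]. For it, Gao et al. [6] proved that the best failure probability for a clause is $2^{-2^k+1}$. Bounds for online discrepancy (Kulkarni, Reis, and Rothvoss [13], Altschuler and Tikhomirov [2]) also yield satisfying assignments, but require $k$ to be at least of order $\sqrt D$. None of these online results reaches formulas with many more than $2^k$ clauses when $D$ is exponential in $k$.

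Our results cover that range. We assume throughout that the pattern of occurrences is fixed before the heuristic starts.

- If $\delta>0$ is fixed, $k$ is large and $D\le2^{(1-\delta)k}$, each clause is left unsatisfied with probability $2^{-\Omega(k^{3/2}/\sqrt{\log k})}$.
- Formulas with $2^{O(k)}$ clauses are satisfied with high probability for $D$ up to $2^{k-o(k)}$. Unsatisfiable formulas exist at $D=2^k$.
- More generally, consider events of probability at most $p$, determined by independent variables, with each variable affecting at most $p^{-1+\delta}$ events. Suppose that their conditional probabilities are revealed online. For any constant $a$, each event can be made to occur with probability at most $p^a$, provided that $p$ is small and each event has at most $p^{-\eta}$ variables, where $\eta=\eta(a,\delta)>0$.

We make no claim of polynomial running time.

The difficulty is that many clauses can share literals and become dangerous together, long before any one of them is nearly violated. Protecting such a group harms the clauses that oppose it, and these must be protected in turn. An analysis that pays for all of the roughly $D^2$ clauses at distance two cannot pass $D=2^{k/2}$. We instead choose each value with probability proportional to an independence polynomial, which accounts for these effects at all distances.

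The polynomial is Shearer's [18], and its basic properties are well known (Scott and Sokal [17], Harvey and Vondrák [10]). It is used in [9] to fix variables one at a time when the instance is known. The new element here is a way of inserting dependencies that were not known in advance. The tokens that record these insertions resemble the witness trees of [15].

Section 2 defines the problem and considers random search. Section 3 treats deterministic heuristics. Section 4 collects facts about the polynomial. Section 5 describes the probabilistic greedy heuristic, and §6 bounds its average performance. Logarithms are to base 2.

## 2. The online problem

It is convenient to work with a table more general than a formula. There are $m$ *rows* and $n$ *steps*. Row $A$ *contains* a nonempty set $I(A)$ of at most $k$ steps, and each step is contained in at most $D$ rows. The sets $I(A)$ are fixed in advance. The heuristic knows only $k$ and $D$.

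Each row has a score $Y_A$, initially 1. At step $t$ the heuristic is shown the rows containing $t$, a probability distribution $\mu$ on a finite set, and for each of these rows a function $\rho_A\ge0$ with
$$\sum_x\mu(x)\rho_A(x)=1 .$$
It selects $x$ with $\mu(x)>0$, and the score of each of these rows is multiplied by $\rho_A(x)$. The data $\mu$ and $\rho_A$ may depend arbitrarily on the earlier selections. The aim is to keep the scores small.

*Example 1.* Let the rows be clauses and the steps be variables. The literals of a clause involve distinct variables, and we use only the first $k$ to arrive. Let $\mu$ be uniform on the two truth values. Put $\rho_A(x)=0$ if $x$ satisfies $A$, and $\rho_A(x)=2$ otherwise. An unsatisfied clause ends with $Y_A=2^k$. The signs of the literals may be chosen adaptively.

*Example 2.* Let the steps be independent random variables with finite ranges, and let row $A$ be an event of positive probability determined by the variables in $I(A)$. On arrival, a variable reveals its distribution and, for each of its values, the resulting conditional probabilities of the events containing it. Let $Y_A$ be the conditional probability of $A$ given the values selected so far, divided by $\Pr(A)$. Once $Y_A=0$, take $\rho_A=1$. An event that occurs ends with $Y_A=1/\Pr(A)$.

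Random search draws $x$ from $\mu$. It leaves a clause of length $k$ unsatisfied with probability $2^{-k}$, and it satisfies $m$ disjoint such clauses with probability $(1-2^{-k})^m$. A bound on $D$ does not improve its guarantee.

## 3. The greedy heuristic

Johnson's weighted rule selects the $x$ that minimizes the sum of the scores. The sum then never exceeds $m$, so at most $m2^{-k}$ clauses are left unsatisfied. The following standard argument (compare [3]) shows that no deterministic rule does better.

**THEOREM 1.** *Let $k\ge2$. For every deterministic online heuristic there is a satisfiable formula with $2^k$ clauses of length $k$, and with $D=2$, that the heuristic does not satisfy.*

*Proof.* Begin with $2^k$ empty clauses. In each of $k$ rounds, pair the unsatisfied clauses. For each pair present a new variable, positive in one clause and negated in the other. Half of these clauses remain unsatisfied, so one remains after round $k$. Pad the shorter clauses with new variables. Each clause has at least two variables and each variable occurs at most twice. By Hall's theorem the clauses have distinct representative variables, and so the formula is satisfiable. As the heuristic is deterministic, the formula can be written down in advance. □

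## 4. Systems of tokens

A *system* is a finite set $V$ of *tokens*. Token $i$ has a weight $w_i\ge0$ and a nonempty set $F_i$ of *sites*, called its *footprint*. Two tokens *conflict* if their footprints meet. A set of tokens is *compatible* if no two of its members conflict. The letter $U$ always denotes a compatible set, and
$$w_U=\prod_{i\in U}w_i,\qquad F_U=\bigcup_{i\in U}F_i .$$

For $S\subseteq V$ and a set $X$ of sites, let $S^X$ consist of the tokens of $S$ whose footprints avoid $X$. We write $S^i$ for $S^{F_i}$ and $S^U$ for $S^{F_U}$. Define
$$Q(S)=\sum_{U\subseteq S}(-1)^{|U|}w_U .$$
Separating the terms that contain $i$ gives
$$Q(S)=Q(S-i)-w_iQ(S^i),\qquad i\in S. \tag{1}$$
The system is *feasible* if $Q(S)>0$ for all $S\subseteq V$. In that case the *price* of $X$ and the *value* of $U$ are
$$\pi(X)=\frac{Q(V^X)}{Q(V)},\qquad v(U)=w_U\,\pi(F_U).$$
Monotonicity of a set function refers to inclusion.

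**LEMMA 1.** *Let a feasible system $V$ be the disjoint union of $\Gamma$ and $T$. Let $H$ be a real function on the subsets of $V$ such that*
$$H(S)\le H(S-i)\quad(i\in S\cap\Gamma),\qquad H(S)=H(S-i)-w_iH(S^i)\quad(i\in S\cap T).$$
*Then $h(S)=H(S)/Q(S\cap T)$ is nonincreasing in $S$.*

*Proof.* We show by induction on $|S|$ that $h(S)\le h(S-i)$ for all $i\in S$. For $i\in\Gamma$ this is immediate. For $i\in T$,
$$Q((S-i)\cap T)\,h(S-i)=Q(S\cap T)\,h(S)+w_iQ(S^i\cap T)\,h(S^i).$$
By (1), this expresses $h(S-i)$ as a convex combination of $h(S)$ and $h(S^i)$, with a positive coefficient on $h(S)$. As $S^i\subseteq S-i$, the induction hypothesis gives $h(S^i)\ge h(S-i)$. Hence $h(S)\le h(S-i)$. □

The next lemma is essentially known [10], [17], [18].

**LEMMA 2.** *The following hold for a feasible system $V$.*

(a) *$Q(S)$ is nonincreasing in $S$. Thus $\pi(X)\ge1$, and $\pi(X)$ is nondecreasing in $X$.*

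(b) *For every $\Gamma\subseteq V$, the ratio $Q(S-\Gamma)/Q(S)$ is nondecreasing in $S$. In particular so is $Q(S^X)/Q(S)$, and $\pi(X\cup X')\le\pi(X)\pi(X')$.*

(c) *If the weights in $\Gamma$ are multiplied by $1-u$, then $Q(S)$ becomes*
$$\sum_{U\subseteq S\cap\Gamma}u^{|U|}w_UQ(S^U).$$
*In particular, $\pi(X)$ is the sum of $v(U)$ over the sets $U$ all of whose members meet $X$.*

(d) *Lowering weights preserves feasibility and raises no price or value.*

(e) *Let a set $\Gamma$ of mutually conflicting tokens be added to $V$. If $Q(V\cup\Gamma)\ge0$, then $Q(S)\ge0$ for all $S\subseteq V\cup\Gamma$. If $Q(V\cup\Gamma)>0$, the enlarged system is feasible.*

*Proof.* Part (a) follows from (1). The first claim of (b) is Lemma 1 with $H=Q$. For the other claims, let $\Gamma$ consist of the tokens meeting $X$, and compare $S=V^{X'}$ with $S=V$.

Part (c) is the Taylor expansion of the multiaffine polynomial $Q(S)$, whose derivatives are given by (1). For its last claim take $u=1$.

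For (d), lower a single weight $w_i$ by $\alpha$. By (1), no $Q(S)$ decreases. The quantity $Q(V)$ is multiplied by $1+\alpha\pi(F_i)$, and $Q(V^X)$ by at most $1+\alpha\pi(X\cup F_i)/\pi(X)$. By (b), the second factor does not exceed the first.

For (e), observe that
$$\frac{Q(S)}{Q(S\cap V)}=1-\sum_{i\in S\cap\Gamma}w_i\frac{Q((S\cap V)^i)}{Q(S\cap V)} .$$
By (b), the right side is smallest when $S=V\cup\Gamma$. □

## 5. The probabilistic greedy algorithm

The heuristic has two parameters $\theta,\varepsilon\in(0,1/2]$. It maintains a system whose sites are the rows and the steps. Each token also has an *owner*, which is a row in its footprint. The *size* $\sigma_i$ of a token is the number of rows in its footprint, and $\sigma_U=\sum_{i\in U}\sigma_i$.

In place of $Y_A$ the heuristic follows $Z_A=(1+Y_A)/2$, which is never below $1/2$. The corresponding multiplier is
$$\tilde\rho_A(x)=\frac{1+Y_A\rho_A(x)}{1+Y_A},$$
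which is positive and has mean 1 under $\mu$.

*Initialization.* Give each row $A$ one token, with footprint $\{A\}$ and weight $\theta/2$.

*Recursion.* At step $t$, let $\Gamma$ be the set of tokens whose owners contain $t$, and let $T=V-\Gamma$. Carry out four stages.

1. **Damp.** Multiply the weights in $\Gamma$ by $1-\varepsilon$.

2. **Merge.** With the current weights and footprints, put
$$\Psi(X)=Q(V^X),\quad \psi(X)=Q(T^X),\quad \Phi=\frac{\psi(\emptyset)}{\Psi(\emptyset)},\quad \kappa=\frac{\varepsilon}{2\Phi^2}.$$
For each ordered pair of nonconflicting tokens $a,b\in\Gamma$, create a token $ab$ with the owner of $a$, footprint $F_a\cup F_b\cup\{t\}$, and weight
$$w'_{ab}=\kappa w_aw_b .$$
Give each $a\in\Gamma$ the footprint $F_a\cup\{t\}$ and the weight
$$w'_a=(1-\varepsilon)\,w_a\,\Psi(F_a)/\psi(F_a).$$
Let $\Gamma'$ be the set of tokens that now contain $t$.

3. **Select.** Let $Q_x$ be the number that $Q(T\cup\Gamma')$ becomes if the weight of each token of $\Gamma'$ is multiplied by $\tilde\rho_A(x)$, where $A$ is its owner. Select $x$ with probability proportional to $\mu(x)\max\{Q_x,0\}$, and multiply the weights accordingly.

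4. **Repair.** While some site $s$ has $\pi(\{s\})>2/\varepsilon$, *repair* it by multiplying the weights of all tokens containing $s$ by $1-\varepsilon$.

*Termination.* Stop after the last step.

A row that has not yet appeared contributes a factor to $Q$ that cancels from all the ratios used. The heuristic is therefore online, and need not know $m$.

The tokens, their owners and their footprints depend only on the sets $I(A)$. Only the weights are random. Write $\bar B=\{B\}\cup I(B)$. By induction, each footprint is contained in the union of the sets $\bar B$ over its rows $B$. These rows form a connected set in the graph that joins two rows when they share a step.

The Merge stage makes a trade-off. When two tokens first come into conflict, their weights must be lowered to keep prices from rising. This weakens the protection of their owners. In compensation each owner receives a joint token, which is much lighter but already conflicts with everything that either parent did. We show that large tokens have very small expected value, so an owner rarely needs to be compensated many times in succession.

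**LEMMA 3.** *Merge preserves feasibility, and does not raise $\pi(X)$ if $t\notin X$. Let $U'$ be compatible after Merge, and let $U$ be obtained from it by replacing a newly created token $ab$, if there is one, by $a$ and $b$. Then the new value of $U'$ is at most the old value of $U$.*

*Proof.* Index the tokens of $\Gamma'$ by $J$, where $J$ is a single token $a$ or an ordered pair $ab$. We also regard $J$ as a compatible set of old tokens, with old footprint $F_J$ and product of old weights $w_J$. By Lemma 2(b),
$$\psi(X)/\Psi(X)\ \text{ is nonincreasing in $X$, and is at most }\Phi. \tag{2}$$

Fix $a\in\Gamma$, and let $b$ range over $\Gamma^a$. Lemma 2(c) with $S=V^a$ and $u=1$ gives $\sum_bw_b\Psi(F_a\cup F_b)\le\psi(F_a)$. Using (2) twice,
$$\sum_b w_b\,\psi(F_a\cup F_b)\le\Phi\,\psi(F_a)\le\Phi^2\,\Psi(F_a).$$
Hence
$$\sum_{J\ni a}w'_J\,\psi(F_J)\le(1-\varepsilon+2\kappa\Phi^2)\,w_a\Psi(F_a)=w_a\Psi(F_a). \tag{3}$$

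On subsets $S$ of the old system define
$$H(S)=Q(S)+\sum_{J\subseteq S}w'_J\,Q((S\cap T)^J).$$
We check the hypotheses of Lemma 1. Let $i\in S\cap T$. Each term of $H$ satisfies the required recurrence separately. For $Q(S)$, and for a term in which $J$ does not conflict with $i$, this is (1). If $J$ conflicts with $i$, its term is the same for $S$ and $S-i$, and is absent for $S^i$.

Now let $a\in S\cap\Gamma$. By (1), Lemma 2(b) and (3),
$$\begin{aligned}\frac{H(S-a)-H(S)}{Q((S\cap T)^a)}&=w_a\frac{Q(S^a)}{Q((S\cap T)^a)}-\sum_{a\in J\subseteq S}w'_J\frac{Q((S\cap T)^J)}{Q((S\cap T)^a)}\\&\ge w_a\frac{\Psi(F_a)}{\psi(F_a)}-\sum_{J\ni a}w'_J\frac{\psi(F_J)}{\psi(F_a)}\ \ge\ 0 .\end{aligned}$$
Lemma 1 therefore gives $h(V)\le h(V^X)\le h(\emptyset)=1$.

Let $\Psi'$ be the analogue of $\Psi$ in the new system. The tokens of $\Gamma'$ conflict with one another, so for $t\notin X$,
$$\Psi'(X)=\psi(X)-\sum_{J\subseteq V^X}w'_J\,\psi(X\cup F_J)=\psi(X)+\Psi(X)-H(V^X).$$
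The inequalities for $h$ thus read
$$0\le\frac{\Psi'(X)-\Psi(X)}{\psi(X)}\le\frac{\Psi'(\emptyset)-\Psi(\emptyset)}{\psi(\emptyset)} .$$
In particular $\Psi'(\emptyset)\ge\Psi(\emptyset)>0$, and the new system is feasible by Lemma 2(e). Multiplying by the inequality $\psi(X)/\Psi(X)\le\psi(\emptyset)/\Psi(\emptyset)$ yields
$$\Psi'(X)/\Psi(X)\le\Psi'(\emptyset)/\Psi(\emptyset).$$
This is the claim about prices. It implies the claim about values when $U'\subseteq T$.

Otherwise $U'$ consists of exactly one token $J\in\Gamma'$ and a set $U_0\subseteq T$. Its new value is $w_{U_0}w'_J\,\psi(F_U)/\Psi'(\emptyset)$. By (2),
$$w'_J\,\psi(F_U)\le w_J\Psi(F_U).$$
For a single token this uses $F_a\subseteq F_U$, and for a pair it uses $\kappa\Phi\le1$. Since $\Psi'(\emptyset)\ge\Psi(\emptyset)$, the claim follows. □

**LEMMA 4.** *Select is well defined on a feasible system and preserves feasibility. Given the past and the data of the current step, it does not raise any price or value in expectation.*

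*Proof.* Regard the weights of $T$ as fixed and those of $\Gamma'$ as a variable vector $y$, with current value $w$. Every price and every value has the form $f(y)/q(y)$. Here $q=Q(T\cup\Gamma')$, and $f$ is $Q((T\cup\Gamma')^X)$ or $w_UQ((T\cup\Gamma')^U)$. Since the tokens of $\Gamma'$ conflict with one another, $f$ and $q$ are affine in $y$.

Let $y^x$ be the vector of weights that results from selecting $x$. If $Q_x<0$, scale $y^x$ down until $q(y^x)=0$; this is possible because $q(0)=Q(T)>0$. Then $q(y^x)=\max\{Q_x,0\}$, and $f(y^x)\ge0$ by Lemma 2(e).

The mean $\bar y=\sum_x\mu(x)y^x$ is at most $w$ in each coordinate. The normalizing constant in Select is therefore $q(\bar y)\ge q(w)>0$. The selected system is feasible by Lemma 2(e). Finally, by Lemma 2(d), the expectation of $f/q$ is
$$\sum_{x:\,Q_x>0}\frac{\mu(x)q(y^x)}{q(\bar y)}\cdot\frac{f(y^x)}{q(y^x)}\le\frac{f(\bar y)}{q(\bar y)}\le\frac{f(w)}{q(w)} .\qquad\square$$

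From here on, let $z=1/(8kD)$.

**LEMMA 5.** *At all times, every row $B$ satisfies $\sum_{i:\,B\in F_i}z^{\sigma_i}\le2z$.*

*Proof.* Let $j_i\le k$ be the number of Merge stages still to come at steps contained in the owner of $i$. We prove by induction the stronger bound
$$\sum_{i:\,B\in F_i}z^{\sigma_i}(1+j_i/k)\le2z .$$
It holds initially, and only Merge changes the left side. Every token contains its owner, so $\sum_{a\in\Gamma}z^{\sigma_a}\le2Dz$ by the induction hypothesis. Let $g$ be the part of this sum contributed by tokens containing $B$. The old terms decrease by $g/k$. The new tokens containing $B$ have a total $z^{\sigma}$ of at most $2g\cdot2Dz$. They therefore add at most $8Dzg=g/k$. □

**LEMMA 6.** *Let $\theta\le z$. The system is always feasible, and the following hold.*

(a) *At the start of each step, $\pi(\{s\})\le2/\varepsilon$ for every site $s$.*

(b) *Initially and after each stage, $E[v(U)]\le\theta^{\sigma_U}$ for every compatible $U$.*

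(c) *For every integer $j\ge0$, a given site is repaired more than $j$ times with probability at most $2^{-j}$.*

*Proof.* The initial system is feasible. Each site has price at most 2, and $v(U)=(\theta/(2-\theta))^{|U|}\le\theta^{\sigma_U}$. Feasibility is preserved by Lemmas 2(d), 3 and 4. The same lemmas give (b) by induction, because the set $U$ in Lemma 3 is not random and $\sigma_U=\sigma_{U'}$.

The tokens containing $s$ conflict with one another. A repair of $s$ therefore changes $Q(V)$ to $(1-\varepsilon)Q(V)+\varepsilon Q(V^{\{s\}})$. This brings $\pi(\{s\})$ down to at most $1/\varepsilon$, and it raises no price. Hence Repair terminates, and (a) holds.

For (c), let $\nu_s$ be the number of repairs of $s$ so far. Each of them at least halves $\pi(\{s\})$. By Lemmas 2(d), 3 and 4, the quantity $2^{\nu_s}\pi(\{s\})$ is a supermartingale. For a row, this holds from the start. For a step, it holds from the end of that step's Merge stage, before which there are no repairs of $s$. At that time $\pi(\{s\})=1+\sum_{i\in\Gamma'}v(\{i\})$, whose expectation is at most $1+2Dz\le2$ by (b) and Lemma 5. In both cases $E[2^{\nu_s}]\le2$ at termination, and Markov's inequality gives (c). □

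## 6. Average performance

Put $d=\log(8kD)$. We first give the bound with explicit parameters.

**THEOREM 2.** *Let $\ell\ge1$ and $R\ge2$ be integers. Put $r=R\lceil1+d/\ell\rceil$ and $K=16k^2\ell r$, and suppose that*
$$5rR\log K\le\ell. \tag{4}$$
*Run the heuristic with $\theta=z2^{-\ell}$ and $\varepsilon=1/(4k\ell r)$. Then, for every instance of the problem of §2 and every row $A$,*
$$\Pr\bigl[\,Y_A\text{ ever reaches }128\,kD\,4^{\ell}\,\bigr]\le10\cdot2^{-\ell(R-1)} .$$

*Proof.* Fix $A$. Call a token *small* if it is owned by $A$ and has size at most $R$. Let $\mathcal B$ be the set of rows that ever lie in the footprint of a small token. These rows are within distance $R-1$ of $A$, so $|\mathcal B|\le(kD)^{R-1}$. As $\ell r\ge\ell R+dR$,
$$k|\mathcal B|\,2^{-\ell r}\le2^{-\ell R}. \tag{5}$$

For a row $B$, let $\mathcal N(B)$ be the set of tokens containing a row that shares a step with $B$, where $B$ itself counts as such a row. It includes every token that meets $\bar B$. By Lemma 5,
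$$\sum_{i\in\mathcal N(B)}z^{\sigma_i}\le2kDz=1/4 .$$

*Three likely conditions.* For $t\in I(A)$, let $\xi_t$ be the sum of $v(\{a,b\})$, just before Merge, over the nonconflicting $a,b\in\Gamma$ such that $A$ owns $a$ and $\sigma_a+\sigma_b>R$. Consider the following conditions.

- (G1) At the start of each step $t\in I(A)$, every $B\in\mathcal B$ has $\sum_{U\subseteq\mathcal N(B),\,|U|>r}v(U)\le1$.
- (G2) No site of $\bar B$, for $B\in\mathcal B$, is repaired more than $\ell r$ times.
- (G3) $\sum_{t\in I(A)}\xi_t\le\theta2^{-\ell}/16$.

By Lemma 6(b), each sum in (G1) has expectation at most
$$2^{-\ell r}\prod_{i\in\mathcal N(B)}(1+z^{\sigma_i})\le2\cdot2^{-\ell r}.$$
By (5), condition (G1) fails with probability at most $2\cdot2^{-\ell R}$. Since $|\bar B|\le2k$, Lemma 6(c) gives the same bound for (G2). By Lemmas 5 and 6(b),
$$E\Bigl[\sum_t\xi_t\Bigr]\le k\cdot2^{-\ell(R+1)}\cdot2z\cdot2Dz=\theta2^{-\ell R}/2 .$$
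So (G3) fails with probability at most $8\cdot2^{-\ell(R-1)}$. The three probabilities total at most $10\cdot2^{-\ell(R-1)}$. Assume from now on that all three conditions hold.

*Prices are bounded.* Put $P=2K^r$, and consider the start of a step $t\in I(A)$. Let $B\in\mathcal B$. By Lemmas 2(c) and 6(a), the values of the single tokens meeting $\bar B$ total at most
$$\sum_{s\in\bar B}\bigl(\pi(\{s\})-1\bigr)\le4k/\varepsilon-1=K-1 .$$
Expand $\pi(\bar B)$ by Lemma 2(c). Lemma 2(b) gives $v(U)\le\prod_{i\in U}v(\{i\})$, so the sets with $|U|\le r$ contribute at most $\sum_{j\le r}(K-1)^j\le K^r$. The others contribute at most 1, by (G1). Hence $\pi(\bar B)\le P$, and this remains true after Damp. By Lemma 2(a) and (b), just before Merge,
$$\pi(F_b)\le P^{\sigma_b}\quad\text{whenever all rows of $F_b$ lie in }\mathcal B. \tag{6}$$

Next, $\Gamma\subseteq\mathcal N(A)$. With values taken before Damp, Lemma 2(c) and (G1) give
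$$\Phi=\frac{\sum_{U\subseteq\Gamma}v(U)}{\sum_{U\subseteq\Gamma}\varepsilon^{|U|}v(U)}\le\varepsilon^{-r}+1\le P,$$
since the denominator is at least $v(\emptyset)=1$. Put $L=2P^3/\varepsilon$. Then $\kappa L\ge P$ and $L\ge P$, so
$$\kappa L^{\sigma}\ge P^{\sigma}\qquad(\sigma\ge1). \tag{7}$$
Also $2L\le8K^{3r+1}\le K^{5r}$. By (4), $(2L)^R\le2^\ell$.

*A potential.* Let $\nu_i$ be the total number of repairs so far of the sites in $F_i$. Define
$$\omega_i=L^{\sigma_i}(1-\varepsilon)^{-\nu_i},\qquad\Lambda=\sum_{i\ \mathrm{small}}w_i\,\omega_i .$$
For a small token, (G2) gives $\nu_i\le2k\ell r\sigma_i=\sigma_i/(2\varepsilon)$. As $(1-\varepsilon)^{1/(2\varepsilon)}\ge1/2$, we obtain $\omega_i\le(2L)^R\le2^\ell$. The small tokens all contain $A$, so by feasibility their weights total less than 1. Therefore
$$\Lambda\le2^\ell\quad\text{at all times.} \tag{8}$$

We now show that $\Lambda$ keeps pace with $Z_A$. A repair changes no product $w_i\omega_i$. Steps outside $I(A)$ thus leave $\Lambda$ unchanged. At a step $t\in I(A)$, Damp multiplies $\Lambda$ by $1-\varepsilon$, and Select multiplies $\Lambda$ and $Z_A$ by the same factor.

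It remains to consider Merge. Let $a$ be small. Pass from $T^a$ to $V^a$ by adding the tokens of $\Gamma^a$ one at a time. By (1) and Lemma 2(a) and (b),
$$1-\frac{\Psi(F_a)}{\psi(F_a)}\le\sum_{b\in\Gamma^a}w_b\frac{\psi(F_a\cup F_b)}{\psi(F_a)}\le\sum_{b\in\Gamma^a}w_b\,\pi(F_b).$$
Consequently
$$(1-\varepsilon)\,w_a\omega_a\le w'_a\omega_a+\sum_{b\in\Gamma^a}w_a\omega_aw_b\,\pi(F_b). \tag{9}$$
The site $t$ has not yet been repaired, so $\omega_a$ is unchanged by Merge, and $\omega_{ab}\ge\omega_aL^{\sigma_b}$.

If $\sigma_a+\sigma_b\le R$, then $ab$ is small. By (6) and (7), the term of $b$ in (9) is then at most $\kappa w_aw_b\,\omega_aL^{\sigma_b}\le w'_{ab}\,\omega_{ab}$. If $\sigma_a+\sigma_b>R$, the term is at most $2^\ell v(\{a,b\})$, because $\pi(F_b)\le\pi(F_a\cup F_b)$. Summing (9) over the small tokens $a$ shows that after Merge the potential is at least $(1-\varepsilon)\Lambda-2^\ell\xi_t$.

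Since $Z_A\ge1/2$, step $t$ changes $\Lambda/Z_A$ to at least
$$(1-\varepsilon)^2\Lambda/Z_A-2^{\ell+1}\xi_t .$$
The initial ratio is at least $\theta/2$. By (G3), after every step,
$$\frac{\Lambda}{Z_A}\ge(1-\varepsilon)^{2k}\,\frac\theta2-2^{\ell+1}\sum_t\xi_t\ge\frac\theta4-\frac\theta8=\frac\theta8 .$$
Together with (8), this gives $Y_A<2Z_A\le16\cdot2^\ell/\theta=128\,kD\,4^\ell$. □

Choosing the parameters gives the online local lemma.

**THEOREM 3.** *There is an absolute constant $C$ with the following property. Let $N\ge d=\log(8kD)$, let $c=\log(kN)$, and put*
$$\lambda=C\bigl(N^{2/3}c^{1/3}+N^{1/2}(cd)^{1/4}\bigr).$$
*In the problem of §2, with parameters depending only on $k$, $D$ and $N$, the heuristic lets any given score reach $2^\lambda D$ with probability at most $2^{-N}$. In particular, in Example 2, each event with*
$$\Pr(A)\,D\le2^{-\lambda}$$
*occurs under the heuristic with probability at most $2^{-N}$.*

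*Proof.* For a large constant $C_0$, take
$$\ell=\bigl\lceil C_0\bigl(N^{2/3}c^{1/3}+N^{1/2}(cd)^{1/4}\bigr)\bigr\rceil,\qquad R=1+\lceil(N+4)/\ell\rceil .$$
Then $10\cdot2^{-\ell(R-1)}\le2^{-N}$. As $3\le d\le N$ and $1\le c\le2N$, we have $\ell=O(C_0N)$, $r=O(N^2)$ and $\log K=O(c+\log C_0)$, with absolute implied constants. Moreover,
$$\frac{rRc}{\ell}=O\Bigl(\frac c\ell+\frac{N^2c}{\ell^3}+\frac{N^2cd}{\ell^4}\Bigr)=O(1/C_0).$$
Thus (4) holds when $C_0$ is large enough. It implies $128k\le2^\ell$, so the threshold in Theorem 2 is at most $2^{3\ell}D$. Take $C=6C_0$. □

The bound does not involve $m$. Also $\lambda=O(N^{3/4}c^{1/4})$, so the slack $\lambda$ is negligible compared with $N$ when $N$ is large and $\log k=o(N)$.

**COROLLARY 1.** *Consider formulas with at least $k$ literals per clause and at most $D$ occurrences per variable, with the pattern of occurrences fixed in advance.*

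(a) *For every $\delta\in(0,1)$ there is a $\gamma>0$ such that, if $k$ is large and $D\le2^{(1-\delta)k}$, the heuristic leaves each clause unsatisfied with probability at most $2^{-\gamma k^{3/2}/\sqrt{\log k}}$. For every distribution of such formulas, its average performance ratio is therefore at least*
$$1-2^{-\gamma k^{3/2}/\sqrt{\log k}} .$$

(b) *For every $a\ge1$ there is a $b$ such that, if $k$ is large, $m\le2^{ak}$ and*
$$D\le2^{\,k-bk^{3/4}\log^{1/4}k},$$
*the heuristic satisfies all clauses with probability at least $1-2^{-k}$.*

*Proof.* By Example 1, it suffices that $\lambda\le k-\log D$. For large $k$ we have $d\le2k$. In (a), take $N=\gamma k^{3/2}/\sqrt{\log k}$ with $\gamma\le1$. Then $\lambda=O(\sqrt\gamma\,k)$, which is at most $\delta k$ for small $\gamma$. In (b), take $N=(a+1)k$. Then $\lambda=O_a(k^{3/4}\log^{1/4}k)$, and a union bound over the clauses completes the proof. □

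The same proof applies to the online 2-coloring of $k$-uniform hypergraphs of maximum degree $D$. There a monochromatic edge ends with score $2^{k-1}$.

**COROLLARY 2.** *For all $\delta\in(0,1)$ and $a\ge2$ there are $\eta,p_0>0$ with the following property. In Example 2, let every event have probability at most $p$, where $p\le p_0$, and let $D\le p^{-1+\delta}$ and $k\le p^{-\eta}$. Then each event occurs under the heuristic with probability at most $p^a$, and all events are avoided with probability at least $1-mp^a$.*

*Proof.* Take $N=a\log(1/p)$, which exceeds $d$ when $\eta$ and $p$ are small. As $p\to0$,
$$\lambda\le\bigl(O(a^{3/4}\eta^{1/4})+o(1)\bigr)\log(1/p).$$
This is at most $\delta\log(1/p)$ for suitable $\eta$ and $p_0$. □

The leading exponent in the bounds on $D$ is tight, even if the whole instance is known. The $2^k$ clauses of length $k$ on $k$ variables cannot all be satisfied, and have $D=2^k$. Likewise, the $D$ values of one uniform variable are events of probability $1/D$, one of which must occur.

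By Theorem 1, randomization is necessary. Its proof also defeats any randomized heuristic if the pattern of occurrences may be chosen adaptively. Finally, $\lambda$ must grow with $N$: for $D=2$, the lower bound of Gao et al. [6] forces $\lambda\ge\log N-O(1)$.

## 7. Conclusion

For deterministic online heuristics, what guarantees a satisfying assignment is a bound of about $2^k$ on the total number of clauses. With probabilistic selection, on formulas of size $2^{O(k)}$ whose pattern of occurrences is fixed in advance, a bound of $2^{k-o(k)}$ on the occurrences of each variable is enough. To first order in the exponent, this is the condition that applies when the formula is known.

Two questions remain open. The first is the true size of the slack $\lambda$, which here lies between about $\log N$ and $O(N^{3/4}\log^{1/4}(kN))$. In particular, we do not know whether the failure probability in Corollary 1(a) can be made doubly exponentially small in $k$ for every $\delta>0$. The second is whether the same guarantees can be obtained in polynomial time. The heuristic as described keeps a very large number of tokens and evaluates $Q$ exactly.

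## References

[1] D. Achlioptas, T. Gouleakis, and F. Iliopoulos, *Simple local computation algorithms for the general Lovász local lemma*, arXiv:1809.07910, 2018.

[2] D. J. Altschuler and K. Tikhomirov, *Online Beck–Fiala down to logarithmic sparsity*, arXiv:2607.14238, 2026.

[3] J. A. Aslam and A. Dhagat, *On-line algorithms for 2-coloring hypergraphs via chip games*, Theoret. Comput. Sci., 112 (1993), pp. 355–369.

[4] P. Erdős and L. Lovász, *Problems and results on 3-chromatic hypergraphs and some related questions*, in Infinite and Finite Sets, North-Holland, Amsterdam, 1975, pp. 609–627.

[5] M. Fahrbach, Z. Huang, R. Tao, and M. Zadimoghaddam, *Edge-weighted online bipartite matching*, Proc. 61st IEEE Sympos. Foundations of Computer Science, 2020.

[6] R. Gao, Z. He, Z. Huang, Z. Nie, B. Yuan, and Y. Zhong, *Improved online correlated selection*, Proc. 62nd IEEE Sympos. Foundations of Computer Science, 2021; arXiv:2106.04224.

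[7] H. Gebauer, T. Szabó, and G. Tardos, *The local lemma is asymptotically tight for SAT*, J. ACM, 63 (2016).

[8] B. Haeupler, S. Mitrović, S. Ramachandran, W.-H. Sheu, and R. Tarjan, *Dynamic construction of the Lovász local lemma*, arXiv:2604.20836, 2026.

[9] N. J. A. Harvey, P. Srivastava, and J. Vondrák, *Computing the independence polynomial: from the tree threshold down to the roots*, Proc. 29th ACM–SIAM Sympos. Discrete Algorithms, 2018.

[10] N. J. A. Harvey and J. Vondrák, *An algorithmic proof of the Lovász local lemma via resampling oracles*, SIAM J. Comput., 49 (2020), pp. 394–428.

[11] D. S. Johnson, *Approximation algorithms for combinatorial problems*, J. Comput. System Sci., 9 (1974), pp. 256–278.

[12] R. Kohli and R. Krishnamurti, *Average performance of heuristics for satisfiability*, SIAM J. Discrete Math., 2 (1989), pp. 508–523.

[13] J. Kulkarni, V. Reis, and T. Rothvoss, *Optimal online discrepancy minimization*, Proc. 56th ACM Sympos. Theory of Computing, 2024.

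[14] A. K. Lalani, *Randomized online MAX-SAT cannot beat 3/4 even with full clause information*, arXiv:2612.03234, 2026.

[15] R. A. Moser and G. Tardos, *A constructive proof of the general Lovász local lemma*, J. ACM, 57 (2010).

[16] M. Poloczek, G. Schnitger, D. P. Williamson, and A. van Zuylen, *Greedy algorithms for the maximum satisfiability problem: simple algorithms and inapproximability bounds*, SIAM J. Comput., 46 (2017), pp. 1029–1061.

[17] A. D. Scott and A. D. Sokal, *The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma*, J. Stat. Phys., 118 (2005), pp. 1151–1261.

[18] J. B. Shearer, *On a problem of Spencer*, Combinatorica, 5 (1985), pp. 241–245.
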